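# The exact convergence region of the splitting self-adaptive step size on inconsistent multiple-sets split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang, Zhu and Yu divide the constraints of the multiple-sets split feasibility problem into two blocks and give each block its own self-adaptive step size. We ask when this iteration still converges if each block is solvable but the whole problem need not be. Suppose that the relaxation parameters $\rho_\ell\in(0,1)$ are constant, that block $\ell$ satisfies an error bound with constant $\kappa_\ell$, and that the total residual is coercive. We prove that the iteration converges weakly on all such problems in Hilbert space if and only if $\rho_1\kappa_1+\rho_2\kappa_2\le2\min\{1,\rho_1+\rho_2\}$. For three or more blocks with $\sum\rho_\ell<2$, the exact condition is $\sum\rho_\ell\kappa_\ell\le2$ together with $\max\kappa_\ell\le2$. Thus a well-conditioned block can compensate for an arbitrarily ill-conditioned one, but this guarantee holds only for two blocks. The counterexamples are polyhedral and of dimension at most three.

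**MSC:** 90C25; 47J25; 47H09; 65K05

**Keywords:** multiple-sets split feasibility problem; inconsistent constraints; self-adaptive step size; error bound

## 1 Introduction

The multiple-sets split feasibility problem (MSSFP) of Censor *et al.* [1] asks for a point

$$x\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^rQ_j. \tag{1}$$

Here $C_i\subseteq H_1$ and $Q_j\subseteq H_2$ are closed convex sets in real Hilbert spaces, and $A:H_1\to H_2$ is a nonzero bounded linear operator. The case $t=r=1$ is the split feasibility problem (SFP) of Censor and Elfving [2]. Noisy data and conflicting requirements often leave (1) without a solution.

For fixed step sizes this situation is well understood. The parallel projection method of Combettes [3], the CQ algorithm of Byrne [4] and the method of [1] converge to a minimizer of a proximity function when one exists. For Kaczmarz's method, small relaxation parameters bring the limiting cycles close to a weighted least-squares solution [5]. Censor and Zaknoon [6] survey such results.

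Self-adaptive step sizes go back to Polyak [7] and Pierra [8]. Lopez *et al.* [9] and Zhao and Yang [10] used them in split feasibility problems to avoid computing $\|A\|$; see also [11, 12]. This theory assumes consistency, and for a reason. The length of a single Polyak step for the whole proximity function is at least a fixed multiple of the least attainable residual. When that residual is positive, repeating the step cannot give a norm convergent sequence.

Tang *et al.* [13] compute two step sizes instead of one. Two extrapolation factors also appear in Dang and Gao [14]. With constant parameters $\rho_1,\rho_2\in(0,1)$, positive weights $\alpha_i,\beta_j$, and the notation $d^k_{C_i}=P_{C_i}x^k-x^k$, $d^k_{Q_j}=P_{Q_j}Ax^k-Ax^k$, the method of [13] is

$$x^{k+1}=x^k+\rho_1\frac{\sum_i\alpha_i\|d^k_{C_i}\|^2}{\|\sum_i\alpha_id^k_{C_i}\|^2}\sum_i\alpha_id^k_{C_i}+\rho_2\frac{\sum_j\beta_j\|d^k_{Q_j}\|^2}{\|\sum_j\beta_jA^*d^k_{Q_j}\|^2}\sum_j\beta_jA^*d^k_{Q_j}. \tag{2}$$

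A term whose residuals all vanish is read as zero. Weak convergence is proved in [13] for consistent problems. However, (2) is well defined as soon as each of its two blocks of constraints is solvable, and its two terms can cancel. So the obstruction above disappears, and one can ask *exactly when the split step size converges without consistency*.

Related questions have been studied for Polyak step sizes attached to summands with no common minimizer. Orvieto *et al.* [15] exhibited a bias in the limit, and Mukherjee *et al.* [16] proved convergence to a neighbourhood of a minimizer. Zhang *et al.* [17] analysed a stochastic block method with Polyak-like step sizes for possibly inconsistent feasibility problems. Bauschke *et al.* [18] showed that a Polyak step need not be nonexpansive and gave a criterion for this property on the real line. We know of no necessary and sufficient condition for the convergence of (2) on inconsistent problems.

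In this paper, we find that condition for any number $m\ge2$ of blocks, with constant parameters $\rho_\ell\in(0,1)$ of sum less than $2$. We assume that block $\ell$ is solvable and satisfies an error bound with constant $\kappa_\ell$, and that the total residual is coercive. For $m=2$, weak convergence on all such problems is equivalent to

$$\rho_1\kappa_1+\rho_2\kappa_2\le2\min\{1,\rho_1+\rho_2\}. \tag{3}$$

For $m\ge3$, it is equivalent to

$$\sum_{\ell=1}^m\rho_\ell\kappa_\ell\le2\quad\text{and}\quad\max_\ell\kappa_\ell\le2. \tag{4}$$

Each condition contains a bound on the step length and a second restriction that is unaffected when all the $\rho_\ell$ are scaled down together. For two blocks, the second restriction says that a weighted *mean* of the $\kappa_\ell$ is at most $2$. For more blocks, it says that their *maximum* is at most $2$. Under (3) the iteration map need not be nonexpansive, so convergence does not follow from the theory of averaged mappings.

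Section 2 contains the estimates for a single block and the existence of fixed points. Section 3 proves that (3) and (4) are sufficient, including the cases of equality, and Section 4 proves that they are necessary. Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $P_K$ is the projection onto a closed convex set $K$, and $d(x,K)$ is the distance from $x$ to $K$. The arrows $\to$ and $\rightharpoonup$ denote norm and weak convergence.

**Definition 2.1** A *block* consists of a linear operator $B$ from $H$ to a real Hilbert space $Y$, with $\|B\|\le1$, and a closed convex set $K\subseteq Y$ such that $Z=B^{-1}(K)\ne\emptyset$. Put $R(x)=Bx-P_KBx$ and $p(x)=\|R(x)\|$. For $x\notin Z$, put

$$\lambda(x)=\frac{\|R(x)\|^2}{\|B^*R(x)\|^2},\qquad G(x)=\lambda(x)B^*R(x), \tag{5}$$

and on $Z$ put $\lambda=1$ and $G=0$. For $\kappa\ge1$, the block is *$\kappa$-regular* if

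$$d(x,Z)^2\le\kappa\,p(x)^2\quad\text{for all }x\in H.$$

Iteration (2) is unchanged when either family of weights is rescaled, so we may take $\sum\alpha_i=\sum\beta_j=1$. Its two terms are then $-\rho_1G_1(x^k)$ and $-\rho_2G_2(x^k)$ for the blocks

$$B_1x=(\sqrt{\alpha_i}\,x)_i,\quad K_1=\prod_i\sqrt{\alpha_i}\,C_i,\qquad B_2x=\Big(\frac{\sqrt{\beta_j}}{\|A\|}Ax\Big)_j,\quad K_2=\prod_j\frac{\sqrt{\beta_j}}{\|A\|}Q_j.$$

Here $p_1(x)^2=\sum\alpha_id(x,C_i)^2$ and $p_2(x)^2=\|A\|^{-2}\sum\beta_jd(Ax,Q_j)^2$. A single set $C_i$ forms a $1$-regular block. In finite dimensions, every polyhedral block is $\kappa$-regular for some $\kappa$, by Hoffman's error bound [19].

Dividing the sets into more groups gives $m\ge2$ blocks and the iteration

$$x^{k+1}=Tx^k,\qquad T=I-\Delta,\qquad\Delta=\sum_{\ell=1}^m\rho_\ell G_\ell. \tag{6}$$

We always assume that $\rho_\ell\in(0,1)$ and $s:=\sum\rho_\ell<2$. The latter is automatic for $m=2$. We use the following assumptions on the problem.

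(A1) Block $\ell$ is $\kappa_\ell$-regular for $\ell=1,\dots,m$.

(A2) $\sum_\ell p_\ell(x)\to\infty$ as $\|x\|\to\infty$.

Assumption (A2) holds, for example, when one of the sets $C_i$ is bounded. The intersection $\bigcap Z_\ell$ may be empty. We write

$$\Lambda=\sum_\ell\rho_\ell\kappa_\ell,\qquad F=\{z\in H:\Delta(z)=0\}.$$

**Lemma 2.1** *For every block, $G$ is well defined and continuous, and*

$$\langle B^*R(x),x-z\rangle\ge\langle R(x),R(x)-R(z)\rangle\qquad(x,z\in H), \tag{7}$$

$$\langle G(x),x-z\rangle\ge\|G(x)\|^2=\lambda(x)p(x)^2\qquad(x\in H,\ z\in Z). \tag{8}$$

*Moreover, $\lambda\ge1$. If the block is $\kappa$-regular, then $\lambda\le\kappa$.*

*Proof* Inequality (7) restates the projection inequality $\langle R(x),P_KBx-P_KBz\rangle\ge0$. Taking $z\in Z$ shows that $B^*R(x)\ne0$ outside $Z$, and multiplication by $\lambda(x)$ gives (8). Hence $\|G(x)\|\le d(x,Z)$. This proves continuity at points of $Z$ and the bound $\lambda\le\kappa$. Continuity elsewhere is clear, and $\lambda\ge1$ because $\|B\|\le1$. □

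The function $p$ is convex and continuous, and $f=p^2/2$ is convex and differentiable with $\nabla f=B^*R$. Consequently, as in [18], Fact 2.1(ix),

$$G=\frac{2f\,\nabla f}{\|\nabla f\|^2}=\frac{\nabla\log p}{\|\nabla\log p\|^2}\quad\text{outside }Z. \tag{9}$$

**Lemma 2.2** *For a $\kappa$-regular block, $x^k\rightharpoonup\hat x$ and $G(x^k)\to v$ imply $G(\hat x)=v$.*

*Proof* Pass to a subsequence with $\lambda(x^k)\to\hat\lambda\in[1,\kappa]$, so that $\nabla f(x^k)\to v/\hat\lambda$. We have $f(z)\ge f(x^k)+\langle\nabla f(x^k),z-x^k\rangle$ for all $z$. The choice $z=\hat x$ and weak lower semicontinuity give $f(x^k)\to f(\hat x)$. Letting $k\to\infty$ for general $z$ then gives $\nabla f(\hat x)=v/\hat\lambda$. The identity $2f=\lambda\|\nabla f\|^2$ yields $2f(\hat x)=\hat\lambda\|\nabla f(\hat x)\|^2$ in the limit. So either $v=0$ and $\hat x\in Z$, or $\lambda(\hat x)=\hat\lambda$. In both cases $G(\hat x)=v$. □

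Our main tool compares $G$ at two points. Fix a $\kappa$-regular block and a point $z\notin Z$. For $x\notin Z$, let

$$y=\frac{\|G(x)\|}{\|G(z)\|},\qquad N=\sqrt{\frac{\lambda(z)}{\lambda(x)}},\qquad a=\cos\angle(R(x),R(z)),\qquad c=\cos\angle(G(x),G(z)).$$

For $x\in Z$, let $y=0$ and $N=a=c=1$. In both cases define

$$\xi=\frac{\langle G(z),x-z\rangle}{\|G(z)\|^2},\qquad\delta=aNy-1-\xi,\qquad\nu=1-\frac1\kappa,$$

$$U=\frac a2\Big(\frac1N-N\Big),\qquad V=\frac a2\Big(\frac1N+N\Big)-\frac c\kappa,$$

$$\varphi(w,u)=\nu(w^2+1)-2w(V-uU)-u^2\qquad(w,u\in\mathbb R).$$

**Lemma 2.3** (i) *We have $\delta\ge0$. For every $\tau\ge1/2$,*

$$\begin{aligned}\langle G(x)-(2\tau-1)G(z),x-z\rangle\ge{}&\frac1\kappa\|G(x)-\tau G(z)\|^2\\&+\|G(z)\|^2\Big[\tau^2\varphi\Big(\frac y\tau,1-\frac1\tau\Big)+(2\tau-1)\delta\Big].\end{aligned} \tag{10}$$

(ii) *The number $M=\max\{N,1/N\}$ lies in $[1,\sqrt\kappa]$. If $\kappa=1$, then $U=V=\nu=0$. If $\kappa>1$, then*

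$$\sigma:=\nu-\frac{V^2}\nu-\frac{2-\kappa}{\kappa-1}U^2\ \ge\ \frac{1-M^{-2}}{2(\kappa-1)}\Big(\sqrt{\kappa-1}-\sqrt{\kappa-M^2}\Big)^2, \tag{11}$$

*and*

$$\varphi(w,u)=q(w)+\frac{w^2U^2}{\kappa-1}-(u-wU)^2,\qquad q(w):=\frac{(\nu-Vw)^2}\nu+\sigma w^2\ge0. \tag{12}$$

For $\kappa=1$ we set $q=0$ and omit the term with denominator $\kappa-1$. Then (12) remains valid.

*Proof* (i) Multiplying (7) by $\lambda(x)$ gives

$$\langle G(x),x-z\rangle\ge\|G(z)\|^2(y^2-ay/N).$$

Interchanging $x$ and $z$ in (7) and multiplying by $\lambda(z)$ gives $-\xi\ge1-aNy$, that is, $\delta\ge0$. The left side of (10) is therefore at least

$$\|G(z)\|^2\big[y^2-ay/N+(2\tau-1)(1-aNy+\delta)\big].$$

Also, $\|G(x)-\tau G(z)\|^2=\|G(z)\|^2(y^2-2\tau cy+\tau^2)$. Since $a/N-aN=2U$ and $aN-c/\kappa=V-U$, we have

$$\begin{aligned}&y^2-\frac{ay}N+(2\tau-1)(1-aNy)-\frac{y^2-2\tau cy+\tau^2}\kappa\\&\qquad=\nu(y^2+\tau^2)-2y\big(\tau V-(\tau-1)U\big)-(\tau-1)^2.\end{aligned}$$

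The right side equals $\tau^2\varphi(y/\tau,1-1/\tau)$, which proves (10).

(ii) We first show that $M^2\le\kappa$ and

$$(\kappa a-Mc)^2\le(\kappa-1)(\kappa-M^2). \tag{13}$$

This is immediate for $x\in Z$. Otherwise, let $u_0,u_1$ be the unit vectors in the directions of $R(x)$ and $R(z)$, ordered so that

$$\mu:=\|B^*u_0\|^2\le\|B^*u_1\|^2=M^2\mu.$$

By Lemma 2.1, $\mu\ge1/\kappa$. Hence the bilinear form $\kappa\langle v,v'\rangle-\mu^{-1}\langle B^*v,B^*v'\rangle$ is positive semidefinite. Its Gram matrix on $u_0,u_1$ has diagonal entries $\kappa-1$ and $\kappa-M^2$, and off-diagonal entry $\kappa a-Mc$. This proves the claim. For $\kappa=1$ it gives $M=1$ and $a=c$, so $U=V=0$.

Let $\kappa>1$, and put $h=1-M^{-2}$ and $W=|\kappa a-Mc|/M$. Then $2|U|\le Mh$. The identity

$$\kappa V=\frac{\kappa a}2\Big(M-\frac1M\Big)+\frac{\kappa a-Mc}M$$

gives $\kappa|V|\le\kappa|U|+W$, and (13) gives $(\kappa-1)^2-W^2\ge\kappa(\kappa-1)h$. Consequently,

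$$\begin{aligned}\kappa(\kappa-1)\sigma&=(\kappa-1)^2-\kappa^2V^2-\kappa(2-\kappa)U^2\\&\ge(\kappa-1)^2-W^2-2\kappa|U|(|U|+W)\\&\ge\kappa h\big(\kappa-1-M|U|-MW\big)\\&\ge\kappa h\Big(\kappa-1-\frac{M^2-1}2-\sqrt{(\kappa-1)(\kappa-M^2)}\Big).\end{aligned}$$

The last bracket is $\frac12(\sqrt{\kappa-1}-\sqrt{\kappa-M^2})^2$, which proves (11). Identity (12) follows by expanding its right side. □

**Lemma 2.4** *If a block is $\kappa$-regular with $\kappa\le2$, then*

$$\langle G(x)-G(z),x-z\rangle\ge\frac1\kappa\|G(x)-G(z)\|^2\quad\text{for all }x,z\in H.$$

*Proof* For $z\in Z$, use (8). Otherwise take $\tau=1$ in (10), and note from (12) that $\varphi(y,0)\ge q(y)\ge0$ when $\kappa\le2$. □

We also need two classical facts.

**Lemma 2.5** (i) ([20]) *Let $S\subseteq H$ be nonempty. If $\|x^k-z\|$ is nonincreasing for every $z\in S$, and every weak sequential cluster point of $\{x^k\}$ lies in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

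(ii) ([21]) *A nonexpansive self-mapping of $H$ with a bounded orbit has a fixed point.*

In the next proof, a fixed point for two blocks is obtained by maximizing a product along a Pareto frontier. Bogomolnaia *et al.* [22], Lemma 3, use this device in the theory of fair division.

**Lemma 2.6** *Assume* (A1) *and* (A2). *Every orbit of $T$ is bounded. The set $F$ is nonempty if $m=2$, and also if $\Lambda\le2$ and $\max\kappa_\ell\le2$.*

*Proof* Choose $z_\ell\in Z_\ell$. By (8) and $\|\Delta\|^2\le s\sum\rho_\ell\|G_\ell\|^2$,

$$\|Tx\|^2\le\|x\|^2-\sum_\ell\rho_\ell\Big((2-s)\|G_\ell(x)\|^2-2\|z_\ell\|\,\|G_\ell(x)\|\Big).$$

The sum is bounded below on $H$. It is positive for large $\|x\|$, by (A2) and $\|G_\ell\|\ge p_\ell$. Hence all orbits are bounded.

If $\max\kappa_\ell\le2$, Lemma 2.4 and the Cauchy-Schwarz inequality give

$$\langle\Delta(x)-\Delta(z),x-z\rangle\ge\frac1\Lambda\|\Delta(x)-\Delta(z)\|^2.$$

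For $\Lambda\le2$ this makes $T$ nonexpansive, and Lemma 2.5(ii) applies.

Now let $m=2$. Since $Z_1\cap Z_2\subseteq F$, we may assume that $Z_1\cap Z_2=\emptyset$. For $b\ge0$, put

$$\psi(b)=\min\{p_2(x):p_1(x)\le b\}.$$

The minimum is attained by (A2) and weak lower semicontinuity. For the same reason, $p_1$ attains its minimum on $Z_2$, and that minimum is positive. Thus $\psi$ is finite, convex and nonincreasing, positive near $0$, and zero for large $b$.

With $\theta=\rho_2/\rho_1$, the function $b^\theta\psi(b)$ therefore has a positive maximum at some $b_0>0$. So $\psi(b)\le\psi(b_0)(b_0/b)^\theta$ for $b>0$, with equality at $b_0$. A supporting line of $\psi$ at $b_0$ must be tangent to this smooth majorant. Its slope is thus $-\gamma$, where $\gamma=\theta\psi(b_0)/b_0$. It follows that

$$p_2(x)+\gamma p_1(x)\ge\psi(p_1(x))+\gamma p_1(x)\ge\psi(b_0)+\gamma b_0\qquad(x\in H).$$

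Let $z$ attain $\psi(b_0)$. Then $p_1(z)=b_0$, and $z$ minimizes $p_2+\gamma p_1$. Hence $\nabla\log p_2(z)=-\theta\nabla\log p_1(z)$. By (9), $\rho_2G_2(z)=-\rho_1G_1(z)$, so $z\in F$. □

## 3 Convergence of the splitting self-adaptive iteration without consistency

**Theorem 3.1** *Assume* (A1), (A2) *and $\Lambda\le2$. Suppose that either*

(a) *$m=2$ and $\Lambda\le2s$, or*

(b) *$\kappa_\ell\le2$ for every $\ell$.*

*Then, for every $x^0\in H$, the sequence (6) converges weakly to a point of $F$. Moreover, for every $z\in F$, the sequence $\|x^k-z\|$ is nonincreasing, and*

$$G_\ell(x^k)\to G_\ell(z),\qquad p_\ell(x^k)\to p_\ell(z)\qquad(\ell=1,\dots,m).$$

*Proof* By Lemma 2.6, $F\neq\emptyset$. Fix $z\in F$ and put $L=\{\ell:z\notin Z_\ell\}$. For $\ell\in L$, the quantities of Lemma 2.3 for block $\ell$ carry the subscript $\ell$.

*Step 1. An inequality for the sum of the blocks.* We claim that for every $x\in H$ there are $\tau\ge1/2$ and real numbers $w_\ell$, $\ell\in L$, such that

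$$|1-1/\tau|\le\sum_{\ell\in L}|w_\ell U_\ell| \tag{14}$$

and

$$\begin{aligned}\langle\Delta(x),x-z\rangle\ge{}&\sum_{\ell}\frac{\rho_\ell}{\kappa_\ell}\|G_\ell(x)-\tau G_\ell(z)\|^2+D,\\D:={}&\sum_{\ell\notin L}\rho_\ell\nu_\ell\|G_\ell(x)\|^2\\&+\sum_{\ell\in L}\rho_\ell\|G_\ell(z)\|^2\Big[\tau^2q_\ell(w_\ell)+\nu_\ell(y_\ell-\tau w_\ell)^2+(2\tau-1)\delta_\ell\Big].\end{aligned} \tag{15}$$

Here $\nu_\ell=1-1/\kappa_\ell$ for all $\ell$. Every term of $D$ is nonnegative.

Since $\Delta(z)=0$, for every $\tau$ we have

$$\langle\Delta(x),x-z\rangle=\sum_\ell\rho_\ell\langle G_\ell(x)-(2\tau-1)G_\ell(z),x-z\rangle. \tag{16}$$

If (b) holds or $L=\emptyset$, take $\tau=1$ and $w_\ell=y_\ell$. Then (15) follows from (8) for $\ell\notin L$, and from (10) and $\varphi_\ell(y_\ell,0)\ge q_\ell(y_\ell)$ for $\ell\in L$.

It remains to treat (a) with $L\ne\emptyset$. Then $\rho_1\|G_1(z)\|=\rho_2\|G_2(z)\|>0$. So $L=\{1,2\}$, and the weights $\rho_\ell\|G_\ell(z)\|^2$ are proportional to $1/\rho_\ell$.

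For $u\in\mathbb R$, let $w_\ell=(V_\ell-uU_\ell)/\nu_\ell$ if $\kappa_\ell>1$, and $w_\ell=0$ if $\kappa_\ell=1$. Completing the square gives

$$\varphi_\ell(w,u)=\varphi_\ell(w_\ell,u)+\nu_\ell(w-w_\ell)^2\qquad(w\in\mathbb R). \tag{17}$$

Put $b_\ell=w_\ell U_\ell$ and choose $u$ so that

$$u=\frac{\rho_2b_1+\rho_1b_2}s.$$

This is possible because the right side is a nonincreasing affine function of $u$. Note that $b_\ell=0$ when $\kappa_\ell=1$. By the Cauchy-Schwarz inequality and $\Lambda-s\le s$,

$$\sum_\ell\frac{(u-b_\ell)^2}{\rho_\ell}=\frac{(b_1-b_2)^2}s\le\frac{\Lambda-s}s\sum_{\kappa_\ell>1}\frac{b_\ell^2}{\rho_\ell(\kappa_\ell-1)}\le\sum_{\kappa_\ell>1}\frac{b_\ell^2}{\rho_\ell(\kappa_\ell-1)}.$$

Together with (12), this gives

$$\sum_\ell\frac{\varphi_\ell(w_\ell,u)}{\rho_\ell}\ge\sum_\ell\frac{q_\ell(w_\ell)}{\rho_\ell}\ge0. \tag{18}$$

By (17), $\varphi_\ell(w_\ell,u)\le\varphi_\ell(0,u)=\nu_\ell-u^2<1-u^2$. So (18) forces $|u|<1$. Hence $\tau=1/(1-u)$ exceeds $1/2$, and it satisfies (14). Inserting (10) into (16) and using (17) and (18) proves (15).

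*Step 2. Monotonicity and its consequences.* Apply Step 1 at $x=x^k$, and put $v_\ell=G_\ell(x^k)-\tau G_\ell(z)$. We suppress the dependence of the auxiliary quantities on $k$. Since $\sum\rho_\ell v_\ell=\Delta(x^k)$,

$$\sum_\ell\frac{\rho_\ell}{\kappa_\ell}\|v_\ell\|^2=\frac{\|\Delta(x^k)\|^2}\Lambda+\sum_\ell\frac{\rho_\ell}{\kappa_\ell}\Big\|v_\ell-\frac{\kappa_\ell}\Lambda\Delta(x^k)\Big\|^2.$$

Therefore

$$\begin{aligned}\|x^k-z\|^2-\|x^{k+1}-z\|^2\ge{}&\Big(\frac2\Lambda-1\Big)\|\Delta(x^k)\|^2\\&+2\sum_\ell\frac{\rho_\ell}{\kappa_\ell}\Big\|v_\ell-\frac{\kappa_\ell}\Lambda\Delta(x^k)\Big\|^2+2D.\end{aligned} \tag{19}$$

So $\|x^k-z\|$ is nonincreasing, and every term on the right tends to zero.

Let $\ell\in L$ with $\kappa_\ell>1$. From $q_\ell(w_\ell)\to0$ we obtain $V_\ell w_\ell\to\nu_\ell>0$ and $\sigma_\ell w_\ell^2\to0$. Since $V_\ell$ is bounded, $\liminf|w_\ell|>0$, and so $\sigma_\ell\to0$. By (11), $N_\ell\to1$, and hence $U_\ell\to0$. The definition of $\sigma_\ell$ now gives $|V_\ell|\to\nu_\ell$, so $|w_\ell|\to1$.

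When $\kappa_\ell=1$, we have $U_\ell=0$ and $N_\ell=1$. Thus (14) gives $\tau\to1$. Using $D\to0$ again, and $y_\ell\ge0$, we see that $w_\ell\to1$ and

$$y_\ell\to1,\quad N_\ell\to1,\quad V_\ell\to\nu_\ell,\quad\delta_\ell\to0\qquad(\ell\in L,\ \kappa_\ell>1). \tag{20}$$

From (19) and $\tau\to1$ we also have

$$G_\ell(x^k)-G_\ell(z)-\frac{\kappa_\ell}\Lambda\Delta(x^k)\to0\qquad(\ell=1,\dots,m). \tag{21}$$

*Step 3. The steps tend to zero.* If $\Lambda<2$, then $\Delta(x^k)\to0$ by (19). Let $\Lambda=2$. Since $s<2$, some $\kappa_\ell$ exceeds $1$. By (21), it suffices to prove $G_\ell(x^k)\to G_\ell(z)$ for this one index. If $\ell\notin L$, this follows from $D\to0$.

Suppose that $\ell\in L$. We drop the subscript $\ell$ and display $k$ instead. By (20), $a_k-c_k/\kappa\to1-1/\kappa$, and therefore

$$\xi_k=a_kN_ky_k-1-\delta_k=-\frac{1-c_k}\kappa+o(1).$$

On the other hand, (20) and (21) give

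$$\xi_{k+1}-\xi_k=-\frac{\langle G(z),\Delta(x^k)\rangle}{\|G(z)\|^2}=\frac{2(1-c_k)}\kappa+o(1).$$

Comparing the two relations yields $(1-c_k)+(1-c_{k+1})\to0$. Hence $c_k\to1$. Together with $y_k\to1$, this proves $G(x^k)\to G(z)$.

*Step 4. Conclusion.* By Step 3 and (21), $G_\ell(x^k)\to G_\ell(z)$ for every $\ell$. The convergence of $p_\ell(x^k)$ follows from $p_\ell^2=\|G_\ell\|^2/\lambda_\ell$, using $N_\ell\to1$ for $\ell\in L$ and $\lambda_\ell\ge1$ otherwise. By Lemma 2.2, every weak sequential cluster point $\hat x$ satisfies $G_\ell(\hat x)=G_\ell(z)$ for all $\ell$, and so lies in $F$. Since $z\in F$ was arbitrary, Lemma 2.5(i) completes the proof. □

**Remark 3.1** The theorem shows that each $p_\ell$ is constant on $F$, so the limiting residuals do not depend on $x^0$. For two blocks without a common point, they are the residuals of the point constructed in Lemma 2.6. That point maximizes $p_1^{\rho_2}p_2^{\rho_1}$ among the Pareto optimal points of $(p_1,p_2)$. The dependence on $\rho_2/\rho_1$ is our reason for keeping the parameters constant.

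For $t=r=1$ the constants can be given explicitly.

**Corollary 3.2** *Let $C$ and $Q$ be nonempty closed convex sets, with $C$ bounded. Let $A$ be surjective, and put $\kappa=\|A\|^2\|(AA^*)^{-1}\|$. If*

$$\kappa\rho_2\le\min\{2-\rho_1,\ \rho_1+2\rho_2\},$$

*then (2) with $t=r=1$ converges weakly from every initial point, whether or not the SFP is consistent.*

*Proof* The point $x-A^*(AA^*)^{-1}(Ax-P_QAx)$ lies in $A^{-1}(Q)$. Its squared distance from $x$ is at most $\|(AA^*)^{-1}\|\,d(Ax,Q)^2$. So Theorem 3.1(a) applies with $\kappa_1=1$ and $\kappa_2=\kappa$. □

## 4 Necessity of the convergence conditions

In this section $A=I$, and each block is a weighted family of at most two polyhedra. A set with weight zero is omitted. For $m=2$ the examples are therefore instances of (1) and (2). Subscripts on points denote coordinates, and $e_1$ is the first coordinate vector.

**Theorem 4.1** *Let $\kappa_\ell\ge1$ and $\rho_\ell\in(0,1)$ be given, with $s<2$. In each of the following cases there is a polyhedral problem satisfying* (A1) *and* (A2) *with the stated property.*

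(i) *If $\Lambda>2$, the problem lies in $\mathbb R^2$ and (6) has an orbit of period two.*

(ii) *If $m=2$, $s<1$ and $\Lambda>2s$, the problem lies in $\mathbb R^2$, the map $T$ has exactly one fixed point, and (6) fails to converge from every other initial point. This remains true for the same problem when $\rho_1,\rho_2$ are multiplied by any common factor in $(0,1]$.*

(iii) *If $m\ge3$ and $\max\kappa_\ell>2$, the problem lies in $\mathbb R^3$ and (6) has a nonconvergent orbit.*

*Proof* (i) Let block $\ell$ consist of the point $(-\kappa_\ell h_\ell,0)$, with weight $1/\kappa_\ell$, and the horizontal axis, with weight $1-1/\kappa_\ell$. The numbers $h_\ell$ are chosen below. Then

$$p_\ell(x)^2=\frac{(x_1+\kappa_\ell h_\ell)^2}{\kappa_\ell}+x_2^2,$$

so (A1) and (A2) hold. By (9),

$$G_\ell(0,\pm1)=\chi_\ell(h_\ell)\,(h_\ell,\pm1),\qquad\chi_\ell(h)=\frac{\kappa_\ell h^2+1}{h^2+1}.$$

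The map $h\mapsto h\chi_\ell(h)$ is an odd increasing homeomorphism of $\mathbb R$. For $\omega\ge0$, determine the $h_\ell$ by

$$\rho_\ell h_\ell\chi_\ell(h_\ell)=\omega\quad(\ell<m),\qquad\rho_mh_m\chi_m(h_m)=-(m-1)\omega.$$

The sum $\sum\rho_\ell\chi_\ell(h_\ell)$ is continuous in $\omega$. It equals $s<2$ at $\omega=0$ and tends to $\Lambda>2$ as $\omega\to\infty$. Choose $\omega$ so that it equals $2$. Then $\Delta(0,\pm1)=(0,\pm2)$, and $T$ interchanges $(0,1)$ and $(0,-1)$.

(ii) Since $\Lambda>2s$, we may label the blocks so that $\kappa_2>2$. We may also assume that

$$\rho_1(2-\kappa_1)+\rho_2>0>\rho_1(2-\kappa_1)+\rho_2(2-\kappa_2). \tag{22}$$

The second inequality is the hypothesis. If the first fails, decrease $\kappa_1$ until its left side is positive and small. This preserves the second inequality and only strengthens (A1).

*Construction.* Let $\varepsilon>0$ be small. The first block consists of the half-planes $\{x_1\le-1\}$ and $\{x_1\le-\varepsilon\}$, with weights $1/\kappa_1$ and $1-1/\kappa_1$. It is $\kappa_1$-regular because the first half-plane is $Z_1$. We have $G_1(x)=g(x_1)e_1$, where $g$ is continuous, vanishes for $x_1\le-1$, and equals $x_1+1$ on $[-1,-\varepsilon]$. For $x_1>-\varepsilon$, differentiating (9) gives

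$$g'(x_1)=2-\lambda_1(x)\in[2-\kappa_1,1].$$

Moreover,

$$\lambda_1(0)=\kappa_1\frac{1+(\kappa_1-1)\varepsilon^2}{(1+(\kappa_1-1)\varepsilon)^2},$$

so $g'(0)\to2-\kappa_1$ as $\varepsilon\to0$.

Put $\beta_1=1/\kappa_2$ and $\beta_2=1-\beta_1>\beta_1$. Choose unit vectors $n_1,n_2$ at angle $\varepsilon$ to each other such that $\beta_1n_1+\varepsilon\beta_2n_2$ is a positive multiple of $-e_1$. For $\eta>0$, define $\bar x$ by

$$\langle n_1,\bar x\rangle=-\eta,\qquad\langle n_2,\bar x\rangle=-\varepsilon\eta.$$

The second block consists of the half-planes $\{\langle n_j,x-\bar x\rangle\le0\}$ with weights $\beta_j$. With $d_j(x)=\max\{0,\langle n_j,x-\bar x\rangle\}$, we have

$$2f_2=p_2^2=\sum_j\beta_jd_j^2,\qquad\nabla f_2=\sum_j\beta_jd_jn_j.$$

Thus $G_2(0)$ is a positive multiple of $-e_1$, proportional to $\eta$. Choose $\eta$ so that $\Delta(0)=0$.

*Verification of the assumptions.* The set $Z_2$ is a cone with apex $\bar x$. So $v=x-P_{Z_2}x$ has the form $t_1n_1+t_2n_2$ with $t_j\ge0$, and

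$$\|v\|^2=\langle v,x-\bar x\rangle\le t_1d_1+t_2d_2.$$

Since $\langle n_1,n_2\rangle\ge0$, we have $t_1^2+t_2^2\le\|v\|^2$. Hence $\|v\|^2\le d_1^2+d_2^2\le\kappa_2p_2^2$, which proves (A1).

A bound on $p_1+p_2$ bounds the inner products of $x$ with $e_1,n_1,n_2$ from above. These vectors span the plane, and a combination of them with positive coefficients vanishes. So $x$ is bounded, which proves (A2). Also $Z_2\subseteq\{x_1>0\}$, so $Z_1\cap Z_2=\emptyset$.

*The origin is the only fixed point.* The map $G_2$ is positively homogeneous in $x-\bar x$ and satisfies $\langle G_2(x),x-\bar x\rangle=\|G_2(x)\|^2$. In particular, $G_2(0)=-\bar x_1e_1$ with $\bar x_1>0$.

Suppose that $\Delta(x)=0$. By inconsistency, $G_1(x)$ and $G_2(x)$ are both nonzero, so $G_2(x)$ is a positive multiple of $-e_1$. Hence $(d_1(x),d_2(x))$ is a positive multiple of $(1,\varepsilon)$, and $x$ lies on the ray from $\bar x$ through $0$. On this ray $G_2(x)=(x_1-\bar x_1)e_1$, so

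$$\rho_1g(x_1)+\rho_2(x_1-\bar x_1)=0.$$

The left side is strictly increasing in $x_1$, by (22). Thus $x_1=0$, and so $x=0$.

*The map $T$ is injective.* Consider a point outside $Z_2$ and off the two boundary lines of the second block. Put

$$n=\frac{\nabla f_2}{\|\nabla f_2\|},\qquad E=\lambda_2\nabla^2f_2=\lambda_2\sum_{j:\,d_j>0}\beta_jn_jn_j^{\mathsf T}.$$

Differentiating (9) gives, in an orthonormal basis $(n,n^\perp)$,

$$G_2'=2nn^{\mathsf T}+(I-2nn^{\mathsf T})E=\begin{pmatrix}2-E_{11}&-E_{12}\\E_{12}&E_{22}\end{pmatrix}. \tag{23}$$

Applying the Cauchy-Schwarz inequality to $\|\nabla f_2\|=\sum_j\beta_jd_j\langle n_j,n\rangle$ gives $E_{11}\ge1$. Since $n$ lies in the cone generated by $n_1,n_2$, we have $E_{22}\le\kappa_2\sin^2\varepsilon\le1$ for small $\varepsilon$. So the symmetric part of $G_2'$ is at most $I$. The same holds in the interior of $Z_2$, where $G_2=0$. The mean value theorem along segments, together with continuity, now gives

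$$\langle G_2(x)-G_2(x'),x-x'\rangle\le\|x-x'\|^2\qquad(x,x'\in\mathbb R^2).$$

The same inequality holds for $G_1$, since $g$ has slope at most $1$. Therefore $\langle Tx-Tx',x-x'\rangle\ge(1-s)\|x-x'\|^2$, and $T$ is injective.

*The origin is repelling.* At the origin, $n=-e_1$ and $E$ is positive definite. Also,

$$E(-\bar x)=G_2(0)=\langle n,-\bar x\rangle n.$$

So $E-nn^{\mathsf T}$ is singular, that is, $E_{12}^2=(E_{11}-1)E_{22}$. By (22) and (23), the matrix $J=\Delta'(0)$ satisfies

$$\det J=\rho_2E_{22}\big(\rho_1g'(0)+\rho_2\big)>0,\qquad\operatorname{tr}J=\rho_1g'(0)+\rho_2(2-E_{11}+E_{22}).$$

As $\varepsilon\to0$,

$$\lambda_2(0)=\frac{\beta_1+\varepsilon^2\beta_2}{\|\beta_1n_1+\varepsilon\beta_2n_2\|^2}\to\kappa_2,\qquad E_{11}\to\kappa_2,\qquad E_{22}\to0.$$

Hence (22) gives $\operatorname{tr}J<0$ for small $\varepsilon$. Both eigenvalues of $J$ then have negative real part, so both eigenvalues of $T'(0)=I-J$ have modulus greater than $1$. In a suitable norm, $\|Tx\|_*\ge\|x\|_*$ for all $x$ near $0$.

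A convergent orbit must converge to the only fixed point $0$. By the last inequality it must reach $0$ in finitely many steps, and by injectivity it must start there. Multiplying $\rho_1,\rho_2$ by a common factor in $(0,1]$ multiplies $\Delta$, $J$ and $s$ by that factor, so the argument is unaffected.

(iii) Label the blocks so that $\kappa_3>2$. Choose small $\theta_1,\theta_2>0$ with $\rho_1\sin2\theta_1=\rho_2\sin2\theta_2$ such that

$$\rho':=\rho_1\sin^2\theta_1+\rho_2\sin^2\theta_2<\min\{1-\rho_3,\ \rho_3(\kappa_3-2)\}.$$

Part (ii) applies to the parameters $(\rho',\rho_3)$ and the constants $(1,\kappa_3)$. Its first block is then the single half-plane $\{x_1\le-1\}$.

In $\mathbb R^3$, let block 3 consist of the products with $\mathbb R$ of the two sets in the second block of that example, with the same weights. Let blocks 1 and 2 be, respectively, the single half-spaces

$$(x_1+1)\sin\theta_1+x_3\cos\theta_1\le0,\qquad(x_1+1)\sin\theta_2-x_3\cos\theta_2\le0.$$

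Let every further block be $\{x_3\le0\}$.

Assumption (A1) holds. A bound on $p_1+p_2$ bounds $x_1$ from above. A bound on $p_3$ then bounds $(x_1,x_2)$, as in (ii), and the first two blocks then bound $x_3$. So (A2) holds.

On the plane $x_3=0$, the further blocks contribute nothing, and

$$\rho_1G_1(x)+\rho_2G_2(x)=\rho'\max\{0,x_1+1\}\,e_1.$$

This plane is therefore invariant, and the iteration on it is the one from (ii). □

Combining Theorems 3.1 and 4.1 answers the question of the Introduction.

**Corollary 4.2** *Fix $m\ge2$, constants $\kappa_\ell\ge1$ and parameters $\rho_\ell\in(0,1)$ with $\sum\rho_\ell<2$. The following are equivalent.*

(i) *Iteration (6) converges weakly from every initial point, for every problem satisfying* (A1) *and* (A2) *in every real Hilbert space.*

(ii) *It converges from every initial point for every such polyhedral problem of dimension at most three.*

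(iii) *Either $m=2$ and (3) holds, or $m\ge3$ and (4) holds.*

*Proof* Theorem 3.1 shows that (iii) implies (i), and (i) implies (ii). If (iii) fails, one of the three cases of Theorem 4.1 applies, because $2s<\Lambda\le2$ implies $s<1$. □

**Remark 4.1** For every $\kappa>2$, the two nested half-planes in the proof of Theorem 4.1(ii) form a $\kappa$-regular block with $g'(0)<0$ when $\varepsilon$ is small. So the restriction $\kappa\le2$ in Lemma 2.4 is optimal. Pair this block with the disc of radius $1/2$ about the origin. The resulting map $T$ expands distances along $e_1$ near the origin for all $\rho_1,\rho_2$, including those that satisfy (3). Thus Theorem 3.1(a) covers maps that are not nonexpansive.

## 5 Examples

### 5.1 LASSO problem

Let $C$ be an $\ell_1$-ball, let $Q=\{b\}$, and let $A$ have full row rank. This SFP is inconsistent exactly when the associated LASSO problem has a positive optimal value. Take $\rho_1=\rho_2=0.9$, the values used for the MSSFP experiments in [13]. Corollary 3.2 guarantees convergence when $AA^{\mathsf T}$ has condition number at most $11/9$.

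Convergence can already fail at condition number $13/9$. Let $C$ be the unit $\ell_1$-ball of $\mathbb R^2$, and let

$$A=\operatorname{diag}(3,\sqrt{13}),\qquad b=(11,0),\qquad x^\pm=(20/9,\pm1).$$

Then $P_Cx^\pm=(1,0)$ and $Ax^\pm-b=(-13/3,\pm\sqrt{13})$. Hence

$$G_1(x^\pm)=(11/9,\pm1),\qquad G_2(x^\pm)=(-11/9,\pm11/9).$$

So $\Delta(x^\pm)=(0,\pm2)$, and the iteration alternates between $x^+$ and $x^-$.

### 5.2 Two blocks and three blocks

Let $C=C_1\cap C_2$ be nonempty, suppose that the sets $Q_j$ form a $10$-regular block, and assume (A2). If $C$ is treated as a single set, then $(\kappa_1,\kappa_2)=(1,10)$. The choice $(\rho_1,\rho_2)=(0.9,0.1)$ satisfies (3), so it gives weak convergence on every such problem.

If $C_1$ and $C_2$ are treated as separate blocks, the constants become $(1,1,10)$. By Theorem 4.1(iii), no admissible choice of constant relaxation parameters gives convergence on every such problem, even when $C_1$ and $C_2$ are half-spaces.

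## 6 Conclusions

Splitting the self-adaptive step size makes convergence possible on problems that have no solution. For constant relaxation parameters, solvable blocks with error bounds, and a coercive total residual, we determined exactly when weak convergence is guaranteed: by (3) for two blocks, and by (4) for three or more. Outside these regions all orbits remain bounded, but some need not converge, and reducing all relaxation parameters by a common factor need not help.

The necessity statements concern the whole class of problems with the given constants, so an individual problem may converge under weaker conditions. We have not treated varying relaxation parameters or the half-space relaxation of [13].
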